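\documentclass[final]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Gam}{\overline{\Gamma}{}^{*}}
\newcommand{\Ing}{\operatorname{Ing}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Information inequalities for stratified measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We call a family of $n$ Euclidean random vectors \emph{stratified} if the law of each subfamily is a convex combination of rectifiable measures. Each subfamily then has a mean dimension. Because rectifiable measures have tangent planes, one might expect these dimensions to behave like ranks of linear subspaces. We prove that, when the ambient dimensions are unrestricted, the homogeneous linear inequalities they always satisfy are exactly those of Shannon's discrete entropy. Moreover, whenever such an inequality is tight for the dimensions of a family, it holds for its generalized entropies, provided these are finite. Ingleton's rank inequality can fail even if all the laws involved have bounded densities on $C^k$-manifolds, for any given finite $k$. Linear algebra is recovered when the strata of the joint law lie in $C^\infty$-manifolds of the same dimension, and also when the members of the family are scalars. In the scalar case, the possible vectors of mean dimensions form the convex hull of the rank functions of real-representable matroids.
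\end{abstract}

\begin{IEEEkeywords}
stratified measures, rectifiable measures, mean dimension, generalized entropy, information inequalities, Ingleton's inequality, Sard's theorem, matroids
\end{IEEEkeywords}

\section{Introduction}

Let $Z$ be a random vector in $\R^d$ with law $\rho=\sum_{m=0}^d q_m\rho_m$, where $(q_m)$ is a probability vector and $\rho_m$ is a probability measure that has a density with respect to the Hausdorff measure $\HH^m$ on an $m$-rectifiable set $E_m$. Vigneaux \cite{Vigneaux2022} named such laws \emph{stratified}. Taking the sets $E_m$ disjoint and $\mu=\sum_m\HH^m|_{E_m}$, he studied the two quantities
\begin{equation}\label{eq:DH}
D(Z)=\sum_m m\,q_m,\qquad H(Z)=-\E\ln\frac{\mathrm d\rho}{\mathrm d\mu}(Z).
\end{equation}
The \emph{mean dimension} $D$ is the dimension per letter of the typical realizations of a memoryless source with law $\rho$, and the \emph{generalized entropy} $H$ is the growth exponent of their volume.

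Suppose now that $X_1,\dots,X_n$ are random vectors and that $X_S=(X_i)_{i\in S}$ has a stratified law for every nonempty $S$. Which linear inequalities relate the numbers $D(X_S)$, and what do they imply for the numbers $H(X_S)$?

There are two natural candidates for the first answer. The \emph{information inequalities} are those satisfied by the joint entropies of all discrete random variables. For $n\geq4$ they go beyond Shannon's \cite{ZhangYeung1998}, and no finite list generates them \cite{Matus2007a}. The \emph{real rank inequalities} are those satisfied by $\dim\sum_{i\in S}V_i$ for all subspaces $V_i$ of a finite-dimensional real vector space. For $n\geq 4$ they form a strictly larger class \cite{Hammer2000}, which contains Ingleton's inequality \cite{Ingleton1971}.

Geometry suggests the second candidate. At small scales, $(X_1,\dots,X_n)$ looks uniformly distributed on a tangent plane $T$, and the projections of $T$ do satisfy every real rank inequality. However, the dimension of $X_S$ can exceed that of the projection of $T$. Here is an informal example. Take independent uniform points $X_1,X_2$ of the unit square, and read each one as a stream of bits, two per dyadic scale. Let the binary digits of $X_3\in[0,1]$ be the sum of the two streams modulo $2$. Any two of the three variables have a joint density. Yet $t$ scales of $(X_1,X_2)$ determine $2t$ digits of $X_3$. Once thin gaps are opened between the dyadic cells, $X_3$ becomes a $C^1$ function of $(X_1,X_2)$ whose derivative vanishes almost surely. All the laws are rectifiable and $D(X_3)=1$, but $T$ projects to a point on the axis of $X_3$.

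We show that this mechanism can imitate any discrete source. As a result, the inequalities valid for the mean dimensions of all stratified families, in arbitrary ambient dimensions, are exactly the information inequalities (Theorem~\ref{thm:main}). The same theorem answers the second question: if $\sum_S c_SH(\xi_S)\geq0$ for all discrete $\xi_1,\dots,\xi_n$, then
\begin{equation}\label{eq:lex}
\sum_S c_SD(X_S)=0\quad\Longrightarrow\quad\sum_S c_SH(X_S)\geq0
\end{equation}
for every stratified family with finite entropies. No Jacobian correction is needed. Thus the pair $(D,H)$, ordered lexicographically, obeys the same homogeneous linear inequalities as Shannon's entropy.

We then ask what restores linear algebra. No fixed finite smoothness does: for each finite $k$ there are four vectors violating Ingleton's inequality whose fifteen laws have bounded densities on $C^k$-manifolds (Theorem~\ref{thm:ingleton}). Infinite smoothness does, and so does the assumption that the $X_i$ are scalars (Theorem~\ref{thm:linear}). For $n\geq7$ and $2\le k<\infty$, the inequalities valid in class $C^k$ lie strictly between the two candidates (Theorem~\ref{thm:fano}).

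Information inequalities are already known to govern Kolmogorov complexity \cite{Hammer2000}, indices of subgroups \cite{ChanYeung2002} and, when balanced, differential entropy \cite{Chan2003}. The closest result is due to Shen \cite{Shen2022}, who characterized them through the Hausdorff and packing dimensions of projections of arbitrary sets. He refutes invalid inequalities with self-similar Cantor sets, which need not be rectifiable or have integer dimension. Our counterexamples, and all their marginals, live on subsets of positive volume of $C^1$-manifolds. The price is that his scalar coordinates become vectors, which Theorem~\ref{thm:linear} shows to be unavoidable. The opposite implication, that mean dimensions satisfy the information inequalities, is to be expected, since $D$ equals R\'enyi's information dimension \cite{Renyi1959} under a regularity condition \cite{Vigneaux2022}.

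As for \eqref{eq:lex}, the case of absolutely continuous joint laws is Chan's theorem \cite{Chan2003}, on which our proof builds. Subadditivity for two rectifiable variables follows from the work of Koliander, Pichler, Riegler, and Hlawatsch \cite[Sec.~VII]{Koliander2016}. The chain rule obtained from the coarea formula in \cite{Vigneaux2023} needs a nonvanishing coarea factor, which examples like the one above lack, so we use Gaussian smoothing instead.

Our construction joins two classical ideas. One is the failure of Sard's theorem for maps of low smoothness, as in the examples of Whitney \cite{Whitney1935} and Kaufman \cite{Kaufman1979}. The other is the random binning of Slepian--Wolf coding \cite{SlepianWolf1973}; related constructions for entropy vectors appear in \cite{Matus2007b}. The difficulty is to make all $2^n-1$ laws rectifiable at once. Ordinary binning leaves a gap between the rate at which a code is uniform and the rate at which it is decodable. A density on a manifold tolerates only a bounded loss of information over all scales together, so this gap has to be closed.

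\subsection*{Organization of the paper}

Section~\ref{sec:prelim} gives the definitions and the results we quote. Section~\ref{sec:valid} proves that information inequalities hold for stratified families. Section~\ref{sec:construction} builds families from discrete sources and ends with Theorems~\ref{thm:main} and~\ref{thm:ingleton}. Section~\ref{sec:linear} compares dimensions with ranks. The Appendix contains the proof of an entropy expansion.

\subsection*{Notation}

We write $[n]=\{1,\dots,n\}$ and $[0]=\emptyset$. A \emph{set function} is a real function $g$ on the subsets of $[n]$ with $g(\emptyset)=0$. We put $g(i|A)=g(A\cup\{i\})-g(A)$ and $I_g(i;j|A)=g(j|A)-g(j|A\cup\{i\})$. A \emph{linear form} is a map $c(g)=\sum_{S\neq\emptyset}c_Sg(S)$. The Lebesgue measure is $\lambda$, differential entropy is $H_\lambda$, and logarithms are natural. Submanifolds are embedded. The letter $C$ denotes a finite constant that may change from line to line.

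\section{Preliminaries}\label{sec:prelim}

\subsection{Entropy vectors and rank vectors}

An \emph{entropy vector} is a set function $h(S)=H(\xi_S)$, where $\xi_1,\dots,\xi_n$ take finitely many values. The closure $\Gam_n$ of the set of entropy vectors is a convex cone \cite{ZhangYeung1997}. Its elements are nondecreasing and submodular. An \emph{information inequality} is a linear form that is nonnegative on $\Gam_n$.

We need Chan's decomposition \cite{Chan2003}. If $c$ is an information inequality, then $\beta_i=\sum_{S\ni i}c_S\geq0$ for each $i$, and
\begin{equation}\label{eq:chan}
c'(g)=c(g)-\sum_i\beta_i\,g(i\,|\,[n]\setminus\{i\})
\end{equation}
is again an information inequality. The form $c'$ vanishes on additive set functions.

A \emph{real rank vector} is a set function $\dim\sum_{i\in S}V_i$, for subspaces $V_i$ of some $\R^m$. Let $\Lambda_n$ be the closed convex cone they generate. Ingleton's inequality \cite{Ingleton1971} states that
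\begin{equation*}
\Ing(g)=I_g(3;4|1)+I_g(3;4|2)+I_g(1;2)-I_g(3;4)
\end{equation*}
is nonnegative on $\Lambda_4$.

\subsection{Stratified families}

A finite Borel measure on $\R^d$ is \emph{$m$-rectifiable} if it is absolutely continuous with respect to $\HH^m$ and carried by countably many $m$-dimensional $C^1$-submanifolds. By \cite[3.2.29]{Federer1969}, this agrees with the definition by Lipschitz images. Rectifiable measures of different dimensions are mutually singular. Hence the decomposition $\rho=\sum_mq_m\rho_m$ of a stratified law is unique, and its terms are carried by disjoint Borel sets $E_m$, the \emph{strata}, each contained in countably many $m$-dimensional $C^1$-submanifolds.

The \emph{local dimension} of $Z$ is the random integer equal to $m$ when $Z\in E_m$. Its mean is $D(Z)$. The entropy $H(Z)$ is \emph{finite} if the logarithm in \eqref{eq:DH} is integrable. For $1\leq k\leq\infty$, the law is \emph{of class $C^k$} if each $q_m\rho_m$ is carried by countably many $m$-dimensional $C^k$-submanifolds.

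\begin{definition}
A family $X=(X_1,\dots,X_n)$ of random vectors $X_i\in\R^{d_i}$ is \emph{stratified} (of class $C^k$) if the law of $X_S$ is stratified (of class $C^k$) for every nonempty $S\subset[n]$. We denote by $m_X(S)$, $D_X(S)$ and $H_X(S)$ the local dimension, mean dimension and generalized entropy of $X_S$.

The family is \emph{$C^k$-elementary} if, for every nonempty $S$, there is an $m$ such that $X_S$ has a bounded density with respect to $\HH^m$ on a compact subset of one $m$-dimensional $C^k$-submanifold.
\end{definition}

An elementary family has integer dimensions and finite entropies. Let $\Delta_n^k$ be the set of all $D_X$, for stratified families of class $C^k$ with arbitrary $d_1,\dots,d_n$. Every stratified family is of class $C^1$, and we write $\Delta_n=\Delta_n^1$.

\begin{lemma}\label{lem:cone}
Each $\Delta^k_n$ is a convex cone that contains all real rank vectors.
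\end{lemma}
\begin{IEEEproof}
The volume measure of a product of submanifolds is the product of their volume measures. So if $X$ and $X'$ are independent and of class $C^k$, the family of pairs $(X_i,X_i')$ is of class $C^k$ with mean dimensions $D_X+D_{X'}$. Mean dimension is affine under mixtures, so mixing $X$ with a constant multiplies $D_X$ by any factor in $[0,1]$. Finally, let $X_i$ be the orthogonal projection onto $V_i$ of one standard Gaussian vector. Then $X_S$ has a density on a linear space of dimension $\dim\sum_{i\in S}V_i$.
\end{IEEEproof}

\subsection{Two theorems on differentiable maps}

Let $k\geq1$ be an integer.

\begin{proposition}[Whitney {\cite[Thm.~I]{Whitney1934}}]\label{prop:whitney}
Let $K\subset\R^m$ be compact and let $\psi:K\to\R^d$ satisfy $|\psi(z)-\psi(z')|\leq C|z-z'|^s$ for some $s>k$. Then $\psi$ extends to a $C^k$ map on $\R^m$ that is real analytic outside $K$.
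\end{proposition}

This is the case of the extension theorem in which all prescribed derivatives are zero.

\begin{proposition}[Sard--Federer {\cite[3.4.3]{Federer1969}}]\label{prop:sard}
Let $f$ be a $C^k$ map from an open subset of $\R^m$ to $\R^d$, and let $0\le r<m$ be an integer. The image of the set where $Df$ has rank at most $r$ is $\HH^{r+(m-r)/k}$-null.
\end{proposition}

\section{Validity of the information inequalities}\label{sec:valid}

\subsection{Gaussian smoothing}

For a bounded random vector $Z$ and an independent standard Gaussian vector $N$ in the same space, set
\[
I_\epsilon(Z)=H_\lambda(Z+\epsilon N)-H_\lambda(\epsilon N).
\]
Call a law \emph{tame} if it has a bounded density with respect to a finite sum $\sum_a\HH^{m_a}|_{K_a}$, where the $K_a$ are disjoint compact sets and $K_a$ lies in an $m_a$-dimensional $C^1$-submanifold.

\begin{lemma}\label{lem:expansion}
If $Z$ has a tame law, then as $\epsilon\to0$
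\[
I_\epsilon(Z)=D(Z)\ln\frac1{\epsilon\sqrt{2\pi\e}}+H(Z)+o(1).
\]
\end{lemma}

The proof is in the Appendix. Expansions of this kind are familiar; see \cite{Charusaie2022} for a rate-distortion analogue with affine strata.

\begin{lemma}\label{lem:smoothing}
If $X_1,\dots,X_n$ are bounded and $c$ is an information inequality, then $\sum_Sc_SI_\epsilon(X_S)\geq0$.
\end{lemma}
\begin{IEEEproof}
Put $g(S)=I_\epsilon(X_S)$ and $Y_i=X_i+\epsilon N_i$, with independent noises. The quantized vectors $\lfloor tY_i\rfloor$ have finite entropy, so their joint entropies define a point of $\Gam_n$. By \cite[Thm.~4]{Renyi1959},
\[
H(\lfloor tY_S\rfloor)=\sum_{i\in S}d_i\ln t+H_\lambda(Y_S)+o(1)\qquad(t\to\infty).
\]
Apply the form $c'$ of \eqref{eq:chan}. It vanishes on additive functions, so $c'(g)\geq0$. Writing $A=[n]\setminus\{i\}$, we also have
\[
H_\lambda(Y_i|Y_A)\geq H_\lambda(Y_i|Y_A,X_i)=H_\lambda(\epsilon N_i),
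\]
that is, $g(i|A)\geq0$. Hence $c(g)\geq0$.
\end{IEEEproof}

\subsection{General stratified families}

\begin{proposition}\label{prop:valid}
Let $X$ be a stratified family. Then $m_X\in\Gam_n$ almost surely, and so $D_X\in\Gam_n$. If $c$ is an information inequality, $c(D_X)=0$, and all $H_X(S)$ are finite, then $c(H_X)\geq0$.
\end{proposition}
\begin{IEEEproof}
If every $X_S$ is tame, Lemmas~\ref{lem:expansion} and~\ref{lem:smoothing} give
\begin{equation}\label{eq:tame}
c(D_X)\geq0,\qquad c(D_X)=0\ \Rightarrow\ c(H_X)\geq0,
\end{equation}
for every information inequality $c$.

In general, let $f_S$ be the density of $X_S$ as in \eqref{eq:DH}. By inner regularity, the law of $X_S$ is carried by a sequence of disjoint compact sets, on each of which $f_S$ is bounded, and each of which lies in one stratum and in one $C^1$-submanifold of the corresponding dimension. Let $G_t$ be the event that every $X_S$ falls in one of the first $t$ sets of its sequence. Then $\PP(G_t)\uparrow1$.

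Conditionally on an event $G\subset G_t$ of positive probability, $X_S$ has density $f_Sw/\PP(G)$, where $w(x)=\PP(G|X_S=x)$. So the conditional laws are tame, and the local dimensions are unchanged. If $\PP(m_X=v)>0$, apply \eqref{eq:tame} with $G=G_t\cap\{m_X=v\}$ and $t$ large. We get $c(v)\geq0$ for every information inequality, hence $v\in\Gam_n$.

Now suppose $c(D_X)=0$. The nonnegative variable $c(m_X)$ has mean zero, so it vanishes almost surely. Then \eqref{eq:tame} with $G=G_t$ gives $c(H_t)\geq0$, where
\[
H_t(S)=\ln\PP(G_t)-\frac{\E\big[(w_t\ln f_S+w_t\ln w_t)(X_S)\big]}{\PP(G_t)}
\]
and $w_t(x)=\PP(G_t|X_S=x)$. Since $w_t(X_S)\uparrow1$ almost surely, dominated convergence yields $H_t(S)\to H_X(S)$.
\end{IEEEproof}

\section{Rectifiable families from discrete sources}\label{sec:construction}

\subsection{Ordered codes}

We first describe the discrete structure that will become a rectifiable family. Think of the elements of $[n]$ as users who own registers. For each group of users, some of its registers should be almost uniform and should determine the others. The former will be coordinates on a graph, and the latter will be the values of the graph function.

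\begin{definition}\label{def:code}
An \emph{ordered code} consists of \emph{registers} $l=1,\dots,L$, a surjective \emph{owner} map $\omega:[L]\to[n]$, \emph{rates} $R_l>0$, and a \emph{basis} $B_S\subset\omega^{-1}(S)$ for each nonempty $S$. In addition, for each sufficiently large integer $t$, it has jointly distributed variables $W_1(t),\dots,W_L(t)$ on alphabets of sizes $M_l(t)=\e^{tR_l+o(t)}$, such that for every $S$:
\begin{enumerate}
\item[(U)] for every value $w$,
\[
\PP\big(W_{B_S}(t)=w\big)\leq(1+t^{-2})^n\prod_{l\in B_S}M_l(t)^{-1};
\]
\item[(F)] if $l\in\omega^{-1}(S)\setminus B_S$, then $W_l(t)$ is a function of the variables $W_{l'}(t)$ with $l'\in B_S$ and $l'<l$.
\end{enumerate}
\end{definition}

Two features will matter: the errors $t^{-2}$ are summable, and a single order works for all $S$.

Let $h$ be an entropy vector with
\begin{equation}\label{eq:positive}
\min_ih(i\,|\,[i-1])>0,
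\end{equation}
and let $\delta>0$ be smaller than this minimum. For each $i$, list the subsets of $[i-1]$ as $A_{i,1},A_{i,2},\dots$ so that $h_{i,j}=h(i|A_{i,j})$ is nondecreasing in $j$, placing larger sets first in case of a tie. Conditioning does not increase entropy, so
\begin{equation}\label{eq:order}
A_{i,j}\subsetneq A_{i,j'}\quad\Longrightarrow\quad j>j'.
\end{equation}
Set $h_{i,0}=\delta$. For each pair $(i,j)$ with $1\le j\le 2^{i-1}$, introduce the following registers:
\begin{itemize}
\item a \emph{bin} $F_{i,j}$, owned by $i$, of rate $h_{i,j}-h_{i,j-1}$;
\item a \emph{masked index} $J_{i,j}$, owned by $i$, of rate $\delta$;
\item for each $a\in A_{i,j}$, a \emph{key} $K_{i,j,a}$, owned by $a$, of rate $\delta$.
\end{itemize}
All the keys come first in the order. They are followed, for $i=1,\dots,n$ in turn, by $F_{i,1},J_{i,1},F_{i,2},J_{i,2},\dots$. Bins of rate zero will be constant, and are deleted from the list.

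Given $S$ and $i\in S$, define $j(i)$ by $A_{i,j(i)}=S\cap[i-1]$. The basis $B_S$ consists of:
\begin{enumerate}
\item[(i)] the keys owned by members of $S$;
\item[(ii)] $F_{i,1},\dots,F_{i,j(i)}$ and $J_{i,j(i)}$, for $i\in S$;
\item[(iii)] the $J_{i,j}$ with $i\in S$ and $A_{i,j}\not\subset S$.
\end{enumerate}
Neither the list of registers nor the bases depend on $\delta$.

\begin{proposition}\label{prop:code}
There is an ordered code with these registers, owners, rates and bases.
\end{proposition}
\begin{IEEEproof}
Take a law with entropy vector $h$, and joint types of length $t$ converging to it. Let $\xi=(\xi_1,\dots,\xi_n)$ be uniform on the type class, so each $\xi_i$ is a word of length $t$. By symmetry under permutations of the $t$ positions, $\xi_S$ is uniform on the marginal type class, which has $\tau_S=\e^{th(S)+o(t)}$ elements \cite[Ch.~2]{CsiszarKorner}. Put $\tau_\emptyset=1$. By the same symmetry, each value of $\xi_{A_{i,j}}$ is compatible with exactly $\tau_{i,j}=\tau_{A_{i,j}\cup\{i\}}/\tau_{A_{i,j}}$ values of $\xi_i$. Define
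\begin{align*}
Q_{i,j}&=\lceil\e^{t(h_{i,j}-h_{i,j-1})}\rceil,\\
\nu_{i,j}&=\tau_{i,j}/(Q_{i,1}\cdots Q_{i,j})=\e^{t\delta+o(t)},\\
P_{i,j}&=\lfloor(1+t^{-2})\nu_{i,j}\rfloor.
\end{align*}

\emph{Bins.} Assign to each possible value $x$ of $\xi_i$ labels $\varphi_{i,j}(x)\in[Q_{i,j}]$, all independent and uniform. A \emph{list} of level $(i,j)$ is the set of all $x$ that are compatible with a given value of $\xi_{A_{i,j}}$ and have given labels $\varphi_{i,1}(x),\dots,\varphi_{i,j}(x)$. Its size is binomial with mean $\nu_{i,j}$. By Chernoff's bound, the size exceeds $P_{i,j}$ with probability at most $\exp(-t^{-4}\nu_{i,j}/3)$. There are $\e^{O(t)}$ lists. For large $t$ we can therefore fix the labels so that, for all $(i,j)$, every list of level $(i,j)$ has at most $P_{i,j}$ elements. Set $F_{i,j}=\varphi_{i,j}(\xi_i)$.

\emph{Indices and keys.} Number the elements of each list of level $(i,j)$ by distinct residues modulo $P_{i,j}$. Let $\iota_{i,j}$ be the number of $\xi_i$ in the list specified by $\xi_{A_{i,j}}$ and $F_{i,1},\dots,F_{i,j}$. Let the keys $K_{i,j,a}$ be uniform residues modulo $P_{i,j}$, independent of each other and of $\xi$. Set
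\[
J_{i,j}=\iota_{i,j}+\sum_{a\in A_{i,j}}K_{i,j,a}\pmod{P_{i,j}}.
\]
All the alphabets have the required sizes.

\emph{Property (F).} Fix $S$. We claim that, for $i\in S$, the registers of kinds (i) and (ii) up to $J_{i,j(i)}$ determine $\xi_{S\cap[i]}$. By induction they determine $\xi_{A_{i,j(i)}}$. Together with the bins, this specifies the list containing $\xi_i$. All the keys in $J_{i,j(i)}$ are of kind (i), so $\iota_{i,j(i)}$ is known, and the claim follows.

A register of $i\in S$ outside $B_S$ is either $F_{i,j}$ with $j>j(i)$, or $J_{i,j}$ with $A_{i,j}\subsetneq A_{i,j(i)}$. By \eqref{eq:order}, it comes after $J_{i,j(i)}$ in both cases. It is a function of $\xi_{S\cap[i]}$ and of keys of kind (i). This proves (F).

\emph{Property (U).} Each register of kind (iii) contains a key that is owned outside $S$ and enters no other register owned by $S$. These registers are therefore jointly uniform, and independent of $\xi$ and of the keys of kind (i). A value of the whole basis determines $\xi_S$. Its probability is thus at most $\tau_S^{-1}$ divided by the product of the alphabet sizes of kinds (i) and (iii). Finally, $\tau_S=\prod_{i\in S}\tau_{i,j(i)}$, and
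\[
Q_{i,1}\cdots Q_{i,j}\,P_{i,j}\leq(1+t^{-2})\,\tau_{i,j}.
\]
This proves (U).
\end{IEEEproof}

\subsection{From codes to graphs}

We now write each register into a Cantor set of positive volume. Later registers are written at finer scales, so that they depend very weakly on earlier ones.

\begin{proposition}\label{prop:embed}
Consider an ordered code and an integer $k\geq1$. Let $e_1,\dots,e_L$ be positive integers such that $\sigma_l=R_l/e_l$ satisfies $\sigma_{l+1}>k\sigma_l$ for all $l<L$. Then there is a $C^k$-elementary family $X$ with
\[
D_X(S)=\sum_{l\in B_S}e_l\qquad\text{for all }S.
\]
\end{proposition}
\begin{IEEEproof}
Fix a large $t_0\ge2$, and take the vectors $W(t)$, $t\geq t_0$, to be independent. Put $b_l(t)=\lceil M_l(t)^{1/e_l}\rceil$.

For each $l$, start from the cube $[0,1]^{e_l}$. At stage $t=t_0,t_0+1,\dots$, divide each current cube into $b_l(t)^{e_l}$ congruent closed cubes. Keep $M_l(t)$ of them, label these by the alphabet of $W_l(t)$, and shrink each about its center by the factor $1-t^{-2}$. The points of the limiting compact set $\mathcal C_l$ correspond bijectively to sequences of labels. Let $Z_l\in\mathcal C_l$ be the point labeled $(W_l(t))_{t\geq t_0}$, and set $X_i=(Z_l)_{\omega(l)=i}$.

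The cubes of stage $t$ have side
\begin{equation}\label{eq:side}
a_l(t)=\prod_{u=t_0}^t\frac{1-u^{-2}}{b_l(u)}=\exp\big(-\sigma_lt^2/2+o(t^2)\big).
\end{equation}
If the labels of $z,z'\in\mathcal C_l$ first differ at stage $t$, then
\begin{equation}\label{eq:dist}
t^{-2}a_l(t)\leq|z-z'|\leq\sqrt{e_l}\;a_l(t-1).
\end{equation}
Fix $S$, and write $m=\sum_{l\in B_S}e_l$ and $\mathcal C=\prod_{l\in B_S}\mathcal C_l\subset\R^m$.

\emph{The basis has a bounded density.} Since $M_l(t)$ grows exponentially, the product
\begin{equation}\label{eq:kappa}
\kappa=\prod_{t\geq t_0}\Big[(1+t^{-2})^n\prod_{l=1}^L\frac{b_l(t)^{e_l}}{(1-t^{-2})^{e_l}M_l(t)}\Big]
\end{equation}
converges. Each fraction in it is at least $1$. Call a product over $l\in B_S$ of cubes of stage $t$ a box of stage $t$. By (U), independence and \eqref{eq:side}, every box $Q$ satisfies $\PP(Z_{B_S}\in Q)\leq\kappa\lambda(Q)$.

The boxes of a given stage are disjoint and cover $\mathcal C$, and their diameters tend to zero. Summing over those contained in an open set $O$ and letting $t\to\infty$ gives $\PP(Z_{B_S}\in O)\leq\kappa\lambda(O)$. By outer regularity, $Z_{B_S}$ has a density bounded by $\kappa$.

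\emph{The other registers are $C^k$ functions of the basis.} Let $l\in\omega^{-1}(S)\setminus B_S$. Extend the functions in (F) arbitrarily to all values of their arguments. Applied stage by stage, they define $\psi_l:\mathcal C\to\mathcal C_l$ with $Z_l=\psi_l(Z_{B_S})$. This map depends only on the components $l'<l$.

Suppose $\psi_l(z)\neq\psi_l(z')$, and let $t$ be the first stage at which one of those components has different labels for $z$ and $z'$. The labels of $\psi_l(z)$ and $\psi_l(z')$ agree before stage $t$. By \eqref{eq:side} and \eqref{eq:dist},
\begin{align*}
|z-z'|&\geq\exp\big(-\sigma_{l-1}t^2/2+o(t^2)\big),\\
|\psi_l(z)-\psi_l(z')|&\leq\exp\big(-\sigma_lt^2/2+o(t^2)\big),
\end{align*}
with error terms depending only on $t$. For $k<s<\sigma_l/\sigma_{l-1}$ we obtain
\begin{equation}\label{eq:flat}
|\psi_l(z)-\psi_l(z')|\leq C|z-z'|^s\qquad(z,z'\in\mathcal C).
\end{equation}
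By Proposition~\ref{prop:whitney}, the maps $\psi_l$ extend to the components of a $C^k$ map $\Psi$ on $\R^m$.

Up to the order of coordinates, $X_S=(Z_{B_S},\Psi(Z_{B_S}))$ lies in a compact subset of the graph of $\Psi$. The projection onto $\R^m$ is $1$-Lipschitz, so $\PP(X_S\in A)\leq\kappa\HH^m(A)$ for every Borel subset $A$ of the graph.
\end{IEEEproof}

\subsection{The inequalities of dimension and entropy}

Call a set function \emph{$k$-attainable} if it is a limit of positive multiples of vectors $D_X$ of $C^k$-elementary families. The $k$-attainable functions form a closed set.

\begin{proposition}\label{prop:attain}
\begin{enumerate}
\item Every element of $\Gam_n$ is $1$-attainable.
\item Let $k<\infty$ and let $h$ be an entropy vector satisfying \eqref{eq:positive}. There are strictly increasing functions $\Phi_i$, defined on $\{h(i|A):A\subset[i-1]\}$, such that
\begin{equation}\label{eq:distorted}
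g(S)=\sum_{i\in S}\Phi_i\big(h(i\,|\,S\cap[i-1])\big)
\end{equation}
is $k$-attainable.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Take the code of Proposition~\ref{prop:code} and positive weights with $\alpha_l>k\alpha_{l+1}$. For large $v$, the integers $e_l=\lceil v\alpha_lR_l\rceil$ satisfy the hypothesis of Proposition~\ref{prop:embed}, because $\sigma_{l+1}/\sigma_l\to\alpha_l/\alpha_{l+1}$. Dividing by $v$ and letting $v\to\infty$, we see that $S\mapsto\sum_{l\in B_S}\alpha_lR_l$ is $k$-attainable.

Keep the weights fixed and let $\delta\to0$. The contributions of keys and masked indices disappear. The limit is \eqref{eq:distorted} with
\[
\Phi_i(h_{i,j})=\sum_{u=1}^j\alpha_{F_{i,u}}\,(h_{i,u}-h_{i,u-1}),
\]
where now $h_{i,0}=0$ and deleted bins contribute zero. This function is well defined and strictly increasing, which proves part 2.

When $k=1$, all the weights can tend to $1$. Then \eqref{eq:distorted} tends to $h(S)$ by the chain rule. Any entropy vector is a limit of entropy vectors satisfying \eqref{eq:positive}: append to each variable an independent bit of small positive entropy. This proves part 1.
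\end{IEEEproof}

\begin{theorem}\label{thm:main}
For every $n$ and every linear form $c$, the following are equivalent. In (b) and (c), the ambient dimensions $d_1,\dots,d_n$ are arbitrary.
\begin{enumerate}
\item[(a)] $c$ is an information inequality.
\item[(b)] Every stratified family satisfies $c(D_X)\geq0$. If $c(D_X)=0$ and the generalized entropies are finite, it also satisfies $c(H_X)\geq0$.
\item[(c)] Every $C^1$-elementary family satisfies $c(D_X)\geq0$.
\end{enumerate}
Moreover, $\operatorname{int}\Gam_n\subset\Delta_n\subset\Gam_n$.
\end{theorem}
\begin{IEEEproof}
Proposition~\ref{prop:valid} gives (a)$\Rightarrow$(b), and (c) is a special case of (b). Part 1 of Proposition~\ref{prop:attain} gives (c)$\Rightarrow$(a). The same two propositions show that the closure of $\Delta_n$ is $\Gam_n$. By Lemma~\ref{lem:cone}, $\Delta_n$ is convex, so it contains the interior of its closure.
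\end{IEEEproof}

For $k\geq2$ the functions $\Phi_i$ distort the entropy vector. They still preserve enough conditional independences to violate Ingleton's inequality.

\begin{theorem}\label{thm:ingleton}
For every finite $k$ there is a $C^k$-elementary family $(X_1,\dots,X_4)$, in ambient dimensions depending on $k$, with $\Ing(D_X)<0$.
\end{theorem}
\begin{IEEEproof}
We start from a classical example, cf.\ \cite{MatusStudeny1995}. Let $\xi_1,\xi_2$ be independent fair bits, $\xi_3=\min(\xi_1,\xi_2)$ and $\xi_4=\max(\xi_1,\xi_2)$. Given either $\xi_1$ or $\xi_2$, one of $\xi_3,\xi_4$ is constant. Hence
\begin{gather*}
I_h(3;4|1)=I_h(3;4|2)=I_h(1;2)=0,\\ I_h(3;4)>0.
\end{gather*}
Appending an independent fair bit to each variable preserves these relations and ensures \eqref{eq:positive}.

Let $g$ be given by \eqref{eq:distorted}. For $A\subset[i-1]$ we have $g(i|A)=\Phi_i(h(i|A))$. Thus
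\[
I_g(3;4|1)=\Phi_4(h(4|\{1\}))-\Phi_4(h(4|\{1,3\}))=0,
\]
and likewise $I_g(3;4|2)=I_g(1;2)=0$. Since $\Phi_4$ is strictly increasing, $I_g(3;4)>0$. So $\Ing(g)<0$, and $g$ is $k$-attainable.
\end{IEEEproof}

The densities in this theorem are supported on Cantor sets. If the marginals may have several strata, the joint law can be spread over a whole $C^k$ graph.

\begin{corollary}
For every finite $k$ there are an integer $m$ and a $C^k$ embedding $f=(f_1,\dots,f_4)$ of $\R^m$ into a product of four Euclidean spaces with the following property. If $U$ is uniform on $[0,1]^m$, then $f(U)$ is a stratified family of class $C^k$ with $\Ing(D_{f(U)})<0$.
\end{corollary}
\begin{IEEEproof}
Take the family $X$ of Theorem~\ref{thm:ingleton}, as built in Proposition~\ref{prop:embed}, and use the notation of that proof with $S=[4]$. By integrality, $\Ing(D_X)\leq-1$. Increasing $t_0$ leaves $D_X$ unchanged and brings $\kappa$ in \eqref{eq:kappa} arbitrarily close to $1$. The density of $Z_{B_S}$ is positive on a subset of $\mathcal C$ of volume at least $1/\kappa$. So we may assume it is positive on a compact set $K\subset\mathcal C$ with $\lambda(K)>5m/(5m+1)$.

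Using \eqref{eq:flat} and Proposition~\ref{prop:whitney}, extend the maps $\psi_l|_K$ to a $C^k$ map $\Psi$ that is analytic outside $K$. Let $f(z)=(z,\Psi(z))$, with coordinates grouped by owner. Given $U\in K$, the law of $f(U)$ is absolutely continuous with respect to that of $X$, so its local dimensions are $D_X$.

On each connected component of $\R^m\setminus K$, each analytic map $(f_i)_{i\in A}$ has constant rank outside a relatively closed null set. Near the other points it is a submersion onto a smooth submanifold of dimension at most $m$. So, given $U\notin K$, the family is stratified of class $C^\infty$ with local dimensions at most $m$. The positive coefficients of $\Ing$ add up to $5$, whence
\[
\Ing(D_{f(U)})\leq-\lambda(K)+5m(1-\lambda(K))<0.
\]
\end{IEEEproof}

\section{Connection with linear algebra}\label{sec:linear}

Let $X$ be a stratified family whose joint law is of class $C^k$. Up to a null set, partition the strata of that law into countably many Borel pieces, each inside a $C^k$-submanifold of the corresponding dimension. Let $T$ be the tangent space at $X$ of the submanifold assigned to its piece, and let $\pi_S$ be the projection onto the coordinates of $X_S$. Define
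\[
r_X(S)=\dim\pi_S(T).
\]
This is a random real rank vector: take for $V_i$ the subspace of $T^*$ spanned by the coordinates of $X_i$.

\begin{lemma}\label{lem:tangent}
Let $k<\infty$. Almost surely, for every $S$, we have $r_X(S)\leq m_X(S)\leq m_X([n])$, and if $r_X(S)<m_X([n])$ then
\begin{equation}\label{eq:sard}
m_X(S)<r_X(S)+\frac{m_X([n])-r_X(S)}k.
\end{equation}
In particular, $m_X(S)=m_X([n])$ implies $r_X(S)=m_X(S)$.
\end{lemma}
\begin{IEEEproof}
Monotonicity of $m_X$ follows from Proposition~\ref{prop:valid}. Fix a piece, its $m$-dimensional submanifold $M$, and integers $a,r$. Let $E$ be the $a$-dimensional stratum of $X_S$. Let $Y$ be the set of points $x$ of the piece such that $\pi_S(x)\in E$ and $\pi_S|_M$ has rank $r$ at $x$. There are countably many such sets, so we need only consider those with $\PP(X\in Y)>0$. Then $\HH^m(Y)>0$ and $\HH^a(\pi_S(Y))>0$.

Suppose $a<r$, so that $\HH^r(E)=0$. Near each point of $Y$ there is a linear map $p$ onto $\R^r$ such that $p\circ\pi_S|_M$ is a submersion. The set $p(E)$ is Lebesgue null, and preimages of null sets under submersions are null. Hence $\HH^m(Y)=0$, a contradiction. So $r\leq a$.

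If $r<m$, Proposition~\ref{prop:sard} shows that $\pi_S(Y)$ is $\HH^{r+(m-r)/k}$-null. This forces $a<r+(m-r)/k$. The last assertion holds because the right-hand side of \eqref{eq:sard} is at most $m_X([n])$.
\end{IEEEproof}

\begin{lemma}\label{lem:matroid}
Let $\phi$ be the rank function of a matroid on $[n]$. If $g\in\Lambda_n$ satisfies $g\leq\phi$, with equality on every basis of the matroid, then $g=\phi$.
\end{lemma}
\begin{IEEEproof}
Extend a maximal independent subset $A$ of $S$ to a basis $B$. Then
\[
g(S)\geq g(A)\geq g(B)-g(B\setminus A)\geq|A|=\phi(S).
\]
\end{IEEEproof}

\begin{theorem}\label{thm:linear}
Let $X$ be a stratified family. Then $m_X=r_X$ almost surely, and hence $D_X\in\Lambda_n$, in each of the following cases:
\begin{enumerate}
\item the joint law is of class $C^k$ and $m_X([n])\leq k$ almost surely;
\item $X_1,\dots,X_n$ are scalars.
\end{enumerate}
Consequently, the closure of $\Delta_n^\infty$ is $\Lambda_n$. The vectors $D_X$ of stratified families of $n$ scalars form the convex hull of the rank functions of the real-representable matroids on $[n]$.
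\end{theorem}
\begin{IEEEproof}
In case 1 we may take $k$ finite. Lemma~\ref{lem:tangent} gives $r_X(S)\leq m_X(S)<r_X(S)+1$, and both numbers are integers.

In case 2, almost surely $m_X$ is integer valued and at most $1$ on singletons. By Proposition~\ref{prop:valid} it is nondecreasing and submodular, so it is the rank function of a matroid. Lemma~\ref{lem:tangent} with $k=1$ gives $r_X\leq m_X$, with equality on bases. Lemma~\ref{lem:matroid} gives $r_X=m_X$. The $n$ coordinate functionals on $T$ represent this matroid over $\R$.

The claim about $\Delta^\infty_n$ follows from case 1 and Lemma~\ref{lem:cone}. If real vectors $v_i$ represent a matroid and $N$ is standard Gaussian, the scalars $\langle v_i,N\rangle$ realize its rank function. Mixtures of such families realize the convex hull.
\end{IEEEproof}

The last result shows that Theorem~\ref{thm:main} is sharp in two respects. Some boundary points of $\Gam_n$ are missed, and $C^1$ cannot be replaced by $C^2$ in condition (c).

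\begin{theorem}\label{thm:fano}
Let $n\geq7$. Then $\Delta_n\neq\Gam_n$, and for $2\leq k<\infty$,
\[
\Lambda_n\subsetneq\overline{\Delta_n^k}\subsetneq\Gam_n.
\]
\end{theorem}
\begin{IEEEproof}
The first strict inclusion follows from Lemma~\ref{lem:cone} and Theorem~\ref{thm:ingleton}, after adding constant variables.

Let $\phi$ be the rank function of the Fano matroid with $n-7$ loops added. It is representable over the field with two elements, so $\phi\in\Gam_n$. Blasiak, Kleinberg, and Lubetzky \cite[Sec.~6]{BKL2011} give a linear form that is negative at $\phi$ and nonnegative on rank vectors over all finite fields of odd characteristic.

Every real rank vector is also a rank vector over such a field. Indeed, write spanning vectors of the $V_i$ as columns of one matrix. Consider the ring generated by $1/2$, the entries, and the inverses of the nonzero minors. Its quotient by a maximal ideal is a finite field of odd characteristic, and the reduction preserves all ranks. Therefore $\phi\notin\Lambda_n$.

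Suppose that $D_X=\phi$ for a stratified family. For each basis $B$, the nonnegative variable $m_X([n])-m_X(B)$ has mean zero. By Lemma~\ref{lem:tangent}, $r_X(B)=m_X(B)$ almost surely. Lemma~\ref{lem:matroid} applied to $g=\E r_X$ gives $\phi\in\Lambda_n$, a contradiction.

Suppose finally that $D_X\to\phi$ along a sequence of families of class $C^2$. By Lemma~\ref{lem:tangent},
\[
2D_X(S)-D_X([n])\leq\E r_X(S)\leq D_X(S).
\]
A subsequential limit $g\in\Lambda_n$ of $\E r_X$ satisfies the hypotheses of Lemma~\ref{lem:matroid}, and we reach the same contradiction. So $\phi\notin\overline{\Delta^k_n}$ for $k\geq2$.
\end{IEEEproof}

\section{Final remarks}

Three questions are left unanswered here.

The first is to describe $\overline{\Delta_n^k}$ for $2\leq k<\infty$. By Lemma~\ref{lem:tangent}, these cones decrease to $\Lambda_n$ as $k\to\infty$. That lemma and Proposition~\ref{prop:attain} give outer and inner bounds, which we have no reason to think are tight.

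The second concerns the ambient dimensions. Scalars obey every real rank inequality, whereas our counterexamples use vectors of large dimension. Can a stratified family of planar vectors violate a real rank inequality?

The third is to determine which boundary points of $\Gam_n$ belong to $\Delta_n$. The proof of Theorem~\ref{thm:fano} excludes every matroid rank function outside $\Lambda_n$. We do not know whether a stratified family can have $I_{D_X}(3;4)>0$ while the other three terms of Ingleton's expression vanish exactly.

\appendices
\section{Proof of Lemma~\ref{lem:expansion}}

Let $\rho$ be the law of $Z\in\R^d$ and $f$ its density. Put $m(z)=m_a$ for $z\in K_a$, and let $\epsilon\leq1$. Each $K_a$ is covered by finitely many Lipschitz graphs over bounded subsets of $m_a$-planes, and distinct sets $K_a$ are at positive distance. Therefore
\begin{equation}\label{eq:growth}
\rho(B(z,r))\leq Cr^{m(z)}\qquad\Big(z\in\bigcup_aK_a,\ r>0\Big).
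\end{equation}
Also, $K_a$ can be partitioned into at most $C\epsilon^{-m_a}$ Borel sets of diameter less than $\epsilon$. Set $\theta_\epsilon(z)=\epsilon^{-m(z)}\rho(B(z,\epsilon))$. Each of those sets contributes at most $\epsilon^{m_a}$ to $\int\theta_\epsilon^{-1}\,\mathrm d\rho$, so
\begin{equation}\label{eq:inverse}
\E\big[\theta_\epsilon(Z)^{-1}\big]\leq C.
\end{equation}

Let $\gamma$ be the standard Gaussian density and $p_\epsilon$ the density of $Z+\epsilon N$. Let $\rho_{z,\epsilon}$ be $\epsilon^{-m(z)}$ times the image of $\rho$ under $y\mapsto(y-z)/\epsilon$. Define
\[
g_\epsilon(z,u)=\epsilon^{d-m(z)}p_\epsilon(z+\epsilon u)=\int\gamma(u-y)\,\mathrm d\rho_{z,\epsilon}(y).
\]
For $\rho$-almost every $z$, the measures $\rho_{z,\epsilon}$ converge vaguely to $f(z)\HH^{m(z)}|_{T_z}$, where $T_z$ is the tangent space \cite[Thm.~2.83]{AFP2000}. By \eqref{eq:growth} they have uniformly polynomial growth, so the Gaussian integrals converge too:
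\[
g_\epsilon(z,u)\to f(z)\,(2\pi)^{-(d-m(z))/2}\,\e^{-\operatorname{dist}(u,T_z)^2/2}.
\]
Restricting the integral to the unit ball gives the lower bound below, and \eqref{eq:growth} gives the upper one:
\[
(2\pi)^{-d/2}\e^{-(1+|u|)^2/2}\theta_\epsilon(z)\leq g_\epsilon(z,u)\leq C(1+|u|)^d.
\]
With \eqref{eq:inverse}, these bounds show that $\ln g_\epsilon(Z,N)$ is bounded in $L^2$, hence uniformly integrable. Since $\E\operatorname{dist}(N,T_z)^2=d-m(z)$, we conclude that
\begin{align*}
H_\lambda(Z+\epsilon N)&=(d-D(Z))\ln\epsilon-\E\ln g_\epsilon(Z,N)\\
&=(d-D(Z))\ln(\epsilon\sqrt{2\pi\e})+H(Z)+o(1).
\end{align*}
Subtracting $H_\lambda(\epsilon N)=d\ln(\epsilon\sqrt{2\pi\e})$ proves the lemma. \hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{Vigneaux2022} J.~P. Vigneaux, ``Typicality for stratified measures,'' arXiv:2212.10809, 2022.

\bibitem{ZhangYeung1998} Z.~Zhang and R.~W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, pp.~1440--1452, 1998.

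\bibitem{Matus2007a} F.~Mat\'u\v{s}, ``Infinitely many information inequalities,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2007, pp.~41--44.

\bibitem{Hammer2000} D.~Hammer, A.~Romashchenko, A.~Shen, and N.~Vereshchagin, ``Inequalities for Shannon entropy and Kolmogorov complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~60, pp.~442--464, 2000.

\bibitem{Ingleton1971} A.~W. Ingleton, ``Representation of matroids,'' in \emph{Combinatorial Mathematics and its Applications}. Academic Press, 1971, pp.~149--167.

\bibitem{ChanYeung2002} T.~H. Chan and R.~W. Yeung, ``On a relation between information inequalities and group theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, pp.~1992--1995, 2002.

\bibitem{Chan2003} T.~H. Chan, ``Balanced information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, pp.~3261--3267, 2003.

\bibitem{Shen2022} A.~Shen, ``Inequalities for entropies and dimensions,'' arXiv:2209.07243, 2022.

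\bibitem{Renyi1959} A.~R\'enyi, ``On the dimension and entropy of probability distributions,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~10, pp.~193--215, 1959.

\bibitem{Koliander2016} G.~Koliander, G.~Pichler, E.~Riegler, and F.~Hlawatsch, ``Entropy and source coding for integer-dimensional singular random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, pp.~6124--6154, 2016.

\bibitem{Vigneaux2023} J.~P. Vigneaux, ``On the entropy of rectifiable and stratified measures,'' arXiv:2306.00305, 2023.

\bibitem{Whitney1935} H.~Whitney, ``A function not constant on a connected set of critical points,'' \emph{Duke Math. J.}, vol.~1, pp.~514--517, 1935.

\bibitem{Kaufman1979} R.~Kaufman, ``A singular map of a cube onto a square,'' \emph{J. Differential Geom.}, vol.~14, pp.~593--594, 1979.

\bibitem{SlepianWolf1973} D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, pp.~471--480, 1973.

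\bibitem{Matus2007b} F.~Mat\'u\v{s}, ``Two constructions on limits of entropy functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, pp.~320--330, 2007.

\bibitem{ZhangYeung1997} Z.~Zhang and R.~W. Yeung, ``A non-Shannon-type conditional inequality of information quantities,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, pp.~1982--1986, 1997.

\bibitem{Federer1969} H.~Federer, \emph{Geometric Measure Theory}. Springer, 1969.

\bibitem{Whitney1934} H.~Whitney, ``Analytic extensions of differentiable functions defined in closed sets,'' \emph{Trans. Amer. Math. Soc.}, vol.~36, pp.~63--89, 1934.

\bibitem{Charusaie2022} M.-A. Charusaie, A.~Amini, and S.~Rini, ``Compressibility measures for affinely singular random vectors,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022; arXiv:2001.03884.

\bibitem{CsiszarKorner} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.

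\bibitem{MatusStudeny1995} F.~Mat\'u\v{s} and M.~Studen\'y, ``Conditional independences among four random variables I,'' \emph{Combin. Probab. Comput.}, vol.~4, pp.~269--278, 1995.

\bibitem{BKL2011} A.~Blasiak, R.~Kleinberg, and E.~Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' arXiv:1108.2489, 2011.

\bibitem{AFP2000} L.~Ambrosio, N.~Fusco, and D.~Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Clarendon Press, 2000.

\end{thebibliography}
\end{document}
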